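# Two Points Suffice: A Short Proof of the Oracle Guarantee for Out-of-Fold Stacking

Claude

*Autonomous unpublished manuscript*

## Abstract

Out-of-fold stacking can safely use unreliable side information, such as priors elicited from a language model, because the stacked predictor is nearly as good as the best mixture of its candidates. Zhang et al. (2026) prove this guarantee for *Statsformer* by combining symmetrization, McDiarmid's inequality, vector contraction, and Massart's lemma. We give a self-contained proof with a single lemma: inside an exponential moment, the centered loss of an observation can be exchanged for a random affine function of the stacking weights. The lemma holds because each exchange involves only two weight vectors, and on two points a Lipschitz function agrees with an affine one. The only probabilistic tools are the inequalities of Jensen and Markov and basic properties of Gaussians. The proof covers vector-valued predictions and arbitrary fold sizes, gives the explicit constant 32, and removes the number of folds from the logarithm.

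## 1 Introduction

Practitioners rarely know in advance which learner suits a prediction task. Stacking postpones the choice by training many candidates and mixing them according to their held-out performance (Wolpert, 1992; van der Laan et al., 2007). Zhang et al. (2026) apply this idea to candidates informed by language-model priors. Their main theorem says that, with $L$ candidates, $K$ folds, and $n$ observations, the learned mixture has excess risk $O(\sqrt{K\log(LK/\delta)/n})$ with probability at least $1-\delta$.

The substance of this bound is its logarithmic dependence on $L$. Discretizing the weights, as in the super-learner analysis of van der Laan et al. (2007), is elementary, but a grid on the simplex costs $\sqrt L$. If the loss were affine in the weights, only the $L$ vertices would need to be controlled. The question is therefore how cheaply a Lipschitz loss can be reduced to an affine one.

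The standard reduction goes through Rademacher complexity (Bartlett and Mendelson, 2002), and Zhang et al. follow it. McDiarmid's inequality passes from tails to expectations, and symmetrization introduces random signs. The vector-contraction inequality of Maurer (2016) then removes the loss, and Massart's lemma controls the vertices. One can avoid the concentration step by contracting inside an exponential, a device used for neural networks by Golowich et al. (2018). This calls for a stronger contraction theorem: Ledoux and Talagrand (1991, Theorem 4.12) for scalar predictions, or Lei et al. (2023, Theorem E.1) for vectors.

We also work inside an exponential, but obtain the required comparison directly by drawing a secant. Our contributions are the following.

- ***A one-step linearization.*** Lemma 1 exchanges the centered loss of one observation for an affine function with Gaussian coefficients. Its proof is an interpolation through two points, placed between two uses of Jensen's inequality.
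- ***The full guarantee from first principles.*** Repeating this exchange and applying Markov's inequality once proves the theorem of Zhang et al. in a slightly stronger form. We invoke no concentration, contraction, or Khintchine inequality.

Several ingredients are borrowed. Treating one observation at a time and examining two maximizers comes from the contraction proofs of Ledoux and Talagrand (1991), Meir and Zhang (2003), and Maurer (2016). The use of an independent copy is classical, as is the comparison of a sign with a Gaussian by conditioning (Ledoux and Talagrand, 1991). Averaging over folds by convexity follows Blum et al. (1999). The interpolation step is the one we have not seen elsewhere. Appendix A compares the arguments.

## 2 Preliminaries: Cross-Fitting and Convex Aggregation

**Data and candidates.** Let $Z_i=(x_i,y_i)$, $1\le i\le n$, be independent samples from $P$. Fix a partition of the indices into nonempty folds $I_1,\dots,I_K$ of sizes $n_1,\dots,n_K$. For each $k$, the predictors $f_1^{(-k)},\dots,f_L^{(-k)}$ are built from the data outside $I_k$, possibly with independent randomness. They take values in $\mathbb R^d$ with the Euclidean norm $\|\cdot\|$. This is the norm used in the proof of Zhang et al., and the result fails for general norms (Appendix B.3). Losses and learning rules are assumed measurable.

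**Risks.** Let $\Delta$ be the probability simplex in $\mathbb R^L$, with vertices $e_1,\dots,e_L$. For $\pi\in\Delta$, write $f_\pi^{(-k)}=\sum_l\pi_lf_l^{(-k)}$ and define

$$
\hat R_{\rm CV}(\pi)=\frac1n\sum_{k=1}^K\sum_{i\in I_k}\ell\big(f_\pi^{(-k)}(x_i),y_i\big),
\qquad
R_{\rm CF}(\pi)=\sum_{k=1}^K\frac{n_k}{n}R_k(\pi),
$$

where $R_k(\pi)=\int\ell(f_\pi^{(-k)}(x),y)\,dP(x,y)$. The stacking weights $\hat\pi$ are any minimizer of $\hat R_{\rm CV}$ over $\Delta$. For a continuous function $A:\Delta\to\mathbb R$, put $\|A\|_\infty=\max_{\pi\in\Delta}|A(\pi)|$.

## 3 The Linearization Lemma

In this section the predictors $f_1,\dots,f_L$ are fixed, and we assume the normalization

$$
\|f_l(x)\|\le1,\qquad \ell(\cdot,y)\text{ is $1$-Lipschitz},\qquad \ell(0,y)=0. \tag{1}
$$

For $z=(x,y)$, let $g_z(\pi)=\ell(f_\pi(x),y)$, and let $R(\pi)=\int g_z(\pi)\,dP(z)$. These functions are continuous on $\Delta$ and bounded by $1$ in absolute value.

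Draw $Z=(X,Y)\sim P$, $Z'=(X',Y')\sim P$, and $G\sim N(0,10\,I_{2d+1})$ independently. Set

$$
v(\pi)=\big(f_\pi(X),\,f_\pi(X'),\,2\big)\in\mathbb R^{2d+1},\qquad\text{so that}\quad \|v(\pi)\|^2\le6 .
$$

We compare the centered loss $\xi$ with a function $\eta$ that is affine in $\pi$:

$$
\xi(\pi)=R(\pi)-g_Z(\pi),\qquad \eta(\pi)=\langle G,v(\pi)\rangle .
$$

**Lemma 1 (Linearizing One Observation).** *Under (1), for every continuous $A:\Delta\to\mathbb R$ and every $\lambda>0$,*

$$
\mathbb E\,e^{\lambda\|A+\xi\|_\infty}\le\mathbb E\,e^{\lambda\|A+\eta\|_\infty}.
$$

The next two subsections give the proof. Write $\Psi(h)=e^{\lambda\|A+h\|_\infty}$, which is convex in $h$.

### 3.1 Linearization via Two-Point Interpolation

Let $h=g_{Z'}-g_Z$. Then $\xi=\mathbb E[h\mid Z]$, and swapping $Z$ with $Z'$ turns $h$ into $-h$. By Jensen's inequality,

$$
\mathbb E\,\Psi(\xi)\le\mathbb E\,\Psi(h)=\mathbb E\,\frac{\Psi(h)+\Psi(-h)}2 . \tag{2}
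$$

Now fix $Z$ and $Z'$. Choose $s\in\Delta$ maximizing $|A+h|$ and $t\in\Delta$ maximizing $|A-h|$. With $u(\pi)=(f_\pi(X),f_\pi(X'))$, condition (1) gives

$$
\|u(s)\|\le\sqrt2,\qquad |h(s)|\le2,\qquad |h(s)-h(t)|\le\sqrt2\,\|u(s)-u(t)\| .
$$

The secant through these two points has slope and intercept

$$
\theta=\frac{h(s)-h(t)}{\|u(s)-u(t)\|^2}\big(u(s)-u(t)\big),\qquad c=h(s)-\langle\theta,u(s)\rangle .
$$

If $u(s)=u(t)$, then $h(s)=h(t)$ and we take $\theta=0$. In either case $\|\theta\|\le\sqrt2$ and $|c|\le4$.

The vector $w=(\theta,c/2)$ therefore has $\|w\|\le\sqrt6$, and the function $\langle w,v\rangle=\langle\theta,u\rangle+c$ agrees with $h$ at both $s$ and $t$. Evaluating at $s$ and at $t$, respectively, shows that

$$
\Psi(h)\le\Psi(\langle w,v\rangle),\qquad \Psi(-h)\le\Psi(-\langle w,v\rangle). \tag{3}
$$

### 3.2 Replacing the Secant With a Gaussian Vector

The vector $w$ depends on $A$, so it remains to replace it by $G$, which does not. Keep $Z,Z'$ fixed, and let $\psi(a)=\Psi(\langle a,v\rangle)$, a convex function on $\mathbb R^{2d+1}$.

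Write $w=\|w\|\,\omega$ for a unit vector $\omega$, and let $\varepsilon=\operatorname{sign}\langle G,\omega\rangle$, a uniform sign. The component of $G$ orthogonal to $\omega$ is centered and independent of $\varepsilon$, so

$$
\mathbb E[G\mid\varepsilon]=\varepsilon\kappa\omega,\qquad \kappa=\mathbb E|N(0,10)|=2.52\ldots>\sqrt6\ge\|w\| .
$$

The function $r\mapsto\psi(r\omega)+\psi(-r\omega)$ is even and convex, hence nondecreasing for $r\ge0$. Using (3), then this monotonicity, then Jensen's inequality,

$$
\frac{\Psi(h)+\Psi(-h)}2
\le\frac{\psi(w)+\psi(-w)}2
\le\frac{\psi(\kappa\omega)+\psi(-\kappa\omega)}2
\le\mathbb E_G\,\psi(G)=\mathbb E_G\,\Psi(\eta).
$$

Neither end of this chain depends on the choice of $s$ and $t$, so no measurable selection is needed. Averaging over $Z,Z'$ and applying (2) proves Lemma 1. $\qquad\blacksquare$

## 4 The Oracle Guarantee: Cross-Fitted and Refit Predictors

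Applied to each observation of a fold, Lemma 1 makes the whole validation error affine in the weights. Only the vertices of the simplex then matter, which yields the main result.

**Theorem 1 (Oracle Guarantee for Out-of-Fold Stacking).** *Suppose that $\ell(\cdot,y)$ is $L_\ell$-Lipschitz for every $y$, that $\mathbb E|\ell(0,Y)|<\infty$, and that $\|f_l^{(-k)}(x)\|\le B$ for all $k,l,x$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, every minimizer $\hat\pi$ of $\hat R_{\rm CV}$ satisfies*

$$
R_{\rm CF}(\hat\pi)\le\inf_{\pi\in\Delta}R_{\rm CF}(\pi)+32\,L_\ell B\sqrt{\frac{K\log(L/\delta)}{n}} .
$$

*Proof.* See Appendix B.1.

This implies Theorem 1 of Zhang et al. (2026) with $C=32$. Indeed, their assumption $\sup_y|\ell(0,y)|<\infty$ gives integrability, and $\log(L/\delta)\le\log(LK/\delta)$. Their convexity assumption is not needed.

Their guarantee for the deployed predictor also follows. Let $R_{\rm refit}(\pi)$ be the population risk of the $\pi$-mixture of the candidates after retraining on all the data.

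**Corollary 1 (Guarantee After Refitting).** *In the setting of Theorem 1, suppose that $|R_{\rm refit}(\pi)-R_{\rm CF}(\pi)|\le\varepsilon_n$ for all $\pi\in\Delta$. With probability at least $1-\delta$,*

$$
R_{\rm refit}(\hat\pi)\le\inf_{\pi\in\Delta}R_{\rm refit}(\pi)+32\,L_\ell B\sqrt{\frac{K\log(L/\delta)}{n}}+2\varepsilon_n .
$$

*Proof.* See Appendix B.2.

## 5 Discussion and Conclusion

In the contraction proofs of Meir and Zhang (2003) and Maurer (2016), the two maxima are added, so only the difference $h(s)-h(t)$ enters. Those proofs bound an expectation and leave the tail to a separate concentration theorem. Under an exponential, the values $h(s)$ and $h(t)$ matter individually. The secant preserves both, at the cost of one constant coordinate in $v$, so a single pass through the sample delivers the tail bound. The rate is the familiar one, and we have not optimized the constant. The gain is a complete proof that needs no empirical-process theory.

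## A Comparison to Prior Proofs

Table 1 lists the original proof and the two shortest alternatives we know how to assemble from the literature. All four arguments use an independent copy of the data.

| Argument | Removing the loss | Controlling the vertices | Obtaining the tail |
|---|---|---|---|
| Zhang et al. (2026) | Maurer's theorem, which uses Khintchine's inequality | Massart's lemma | McDiarmid's inequality |
| Gaussian variant | Maurer's theorem with Gaussian multipliers | Gaussian maximal inequality | McDiarmid's inequality |
| Exponential variant | Contraction under a convex function (Ledoux–Talagrand; Lei et al.) | Exponential moment of a sum of signs | Markov's inequality |
| **This paper** | **A secant and Jensen's inequality** | **Gaussian exponential moment** | **Markov's inequality** |

*Table 1: Tools used by each argument.*

When their cited results are written out, the first two arguments traverse the sample twice, once for McDiarmid's martingale and once for contraction. They also optimize two separate exponential bounds. The third is closest to ours, and its difficulty lies in the contraction theorem it quotes. Even for scalars, the Ledoux–Talagrand proof of that theorem requires a case analysis on the signs and order of two arguments. Lemma 1 is itself an inequality of contraction type, but the secant proves it in every dimension without that analysis.

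We also note two minor differences from the original proof. That proof absorbs $\sup_y|\ell(0,y)|$ into its constant and assumes approximately balanced folds. Below, centering the loss makes the constant universal, and Cauchy–Schwarz handles unequal folds. The same adjustments would work in the original argument.

## B Deferred Proofs

### B.1 Proof of Theorem 1

If $L=1$ or $L_\ell B=0$, the excess risk is zero. Otherwise, replace each predictor $f$ by $f/B$ and the loss by $(\ell(Bu,y)-\ell(0,y))/(L_\ell B)$. This leaves the minimizers unchanged and divides the excess risk by $L_\ell B$. We may therefore assume (1) and $L\ge2$.

**One fold.** Write

$$
R_{\rm CF}-\hat R_{\rm CV}=\frac1n\sum_{k=1}^KD_k,\qquad D_k=\sum_{i\in I_k}\xi_i,\qquad \xi_i(\pi)=R_k(\pi)-\ell\big(f_\pi^{(-k)}(x_i),y_i\big).
$$

Fix $k$, and condition on the data and randomness used to train its predictors. The functions $\xi_i$, $i\in I_k$, are then independent copies of $\xi$ from Section 3. Let $\eta_i$, $i\in I_k$, be independent copies of $\eta$, also independent of the $\xi_i$.

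Replace the $\xi_i$ by the $\eta_i$ one at a time. At each step, condition on the other $n_k-1$ summands and apply Lemma 1 with $A$ equal to their sum. The final sum $H=\sum_{i\in I_k}\eta_i$ is affine, so $|H|$ attains its maximum at a vertex. Given the vectors $v$ in these copies, each $H(e_l)$ is a centered Gaussian with variance at most $60n_k$. Hence, for every $\lambda>0$,

$$
\mathbb E\,e^{\lambda\|D_k\|_\infty}
\le\mathbb E\,e^{\lambda\|H\|_\infty}
\le\sum_{l=1}^L\mathbb E\big[e^{\lambda H(e_l)}+e^{-\lambda H(e_l)}\big]
\le2L\,e^{30\lambda^2n_k}. \tag{4}
$$

The right side is deterministic, so the bound also holds unconditionally.

**All folds.** Let $S=\sum_k\|D_k\|_\infty$ and $N=\sum_k\sqrt{n_k}$. By Cauchy–Schwarz, $N^2\le Kn$. The weights $p_k=\sqrt{n_k}/N$ sum to one, so convexity and (4) give

$$
\mathbb E\,e^{\lambda S}
\le\sum_{k=1}^Kp_k\,\mathbb E\,e^{(\lambda/p_k)\|D_k\|_\infty}
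\le2L\,e^{30\lambda^2N^2}
\le2L\,e^{30\lambda^2Kn}.
$$

This step requires no independence among the $D_k$. Set $\Lambda=\log(L/\delta)$ and $\lambda=\frac14\sqrt{\Lambda/(Kn)}$. By Markov's inequality,

$$
\Pr\big(S>16\sqrt{Kn\Lambda}\big)\le2L\,e^{30\Lambda/16-4\Lambda}\le2L\,e^{-2\Lambda}=\frac{2\delta^2}{L}\le\delta .
$$

Outside this event, for every $\pi\in\Delta$, the inequality $\hat R_{\rm CV}(\hat\pi)\le\hat R_{\rm CV}(\pi)$ yields

$$
R_{\rm CF}(\hat\pi)-R_{\rm CF}(\pi)\le2\,\|R_{\rm CF}-\hat R_{\rm CV}\|_\infty\le\frac{2S}{n}\le32\sqrt{\frac{K\Lambda}{n}} .
$$

Multiplying by $L_\ell B$ undoes the normalization. $\qquad\blacksquare$

### B.2 Proof of Corollary 1

By assumption, $R_{\rm refit}(\hat\pi)\le R_{\rm CF}(\hat\pi)+\varepsilon_n$ and $\inf_\Delta R_{\rm CF}\le\inf_\Delta R_{\rm refit}+\varepsilon_n$. Combine these with Theorem 1. $\qquad\blacksquare$

### B.3 The Role of the Euclidean Norm

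This remark is not used in the proofs above. The statement of Zhang et al. does not name its norm, but it cannot hold for all norms with one constant.

Feldman (2016, Section 3.1 of the arXiv version, with $p=1$) constructs a distribution over the convex losses

$$
u\mapsto\max\Big\{\tfrac12,\ \max_{w\in V}\langle w,u\rangle\Big\},\qquad V\subseteq\{\pm1\}^d,
$$

each of which is $1$-Lipschitz for the $\ell_1$ norm. He proves that if $n\le d/6$, then with probability greater than $1/2$ some empirical risk minimizer over the unit $\ell_1$ ball has excess risk at least $1/4$.

Take $d=6n$, regard $V$ as the label, and let the candidates be the $L=12n$ constant predictors given by the signed coordinate vectors. Their convex hull is the unit $\ell_1$ ball, and $\hat R_{\rm CV}$ is the ordinary empirical risk. With $K=2$ and $\delta=1/2$, an $\ell_1$ version of the theorem would bound the excess risk by $C\sqrt{2\log(48n)/n}$ with probability at least $1/2$. This contradicts Feldman's result for large $n$.
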